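\documentclass[a4paper,fleqn]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\OWA}{\mathrm{OWA}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{OWA-based Linkages and the Lance--Williams Formula:\\ A Short Proof by Moving One Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gagolewski, Cena, James, and Beliakov showed that, amongst the Ordered Weighted Averaging (OWA) linkages generated by coefficient sequences, only the single, complete, and average ones obey the Lance--Williams formula. We prove this by moving one point along a line and comparing the corners of two piecewise linear functions. The argument treats both weight generators at once, never solves for the Lance--Williams coefficients, and extends to arbitrary weighting triangles. We also give a short proof of the same authors' sufficient condition for dendrograms to have no inversions.
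\end{abstract}

\section{Introduction}

Agglomerative clustering builds a hierarchy of partitions by repeatedly joining the two nearest clusters. What ``nearest'' means is decided by a \textit{linkage function}. The smallest, the largest, and the mean distance between the points of two clusters give the single, complete, and average linkages, respectively.

These three belong to two larger families. One is described by the update formula of Lance and Williams \cite{LW}. The other, due to Yager \cite{Yager2000} (see also \cite{Nasibov,CenaGagolewski}), aggregates the pairwise distances with an OWA operator \cite{Yager1988}. Gagolewski, Cena, James, and Beliakov \cite[Theorems 4 and 5]{GCJB} proved that, for weights generated by a coefficient sequence, the families have no other common member. Their proof, the only one of which we are aware, evaluates the update formula on several families of zero--one inputs and solves the resulting equations for the weights.

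An older relative of this theorem comes from aggregation theory. An OWA operator is called \textit{decomposable} if replacing each input in a group by the group's aggregate never changes the result, and only the minimum, the maximum, and the arithmetic mean have this property; see Fodor, Marichal, and Roubens \cite{FMR} and also \cite{MMT}. The linkage problem can be reduced to this classification, but that merely moves the work elsewhere, and we make no use of it.

Our proof rests on one observation. As a function of one of its inputs, an OWA operator has a corner wherever two consecutive weights differ, whereas the Lance--Williams formula has room for one corner only, at a prescribed place.

Sections~\ref{sec:hier} and~\ref{sec:classes} fix the notation. Section~\ref{sec:main} proves the characterisation and then extends it to all weighting triangles. Section~\ref{sec:inv}, which is independent of it, shortens the proof of the sufficient condition for inversion-free dendrograms \cite[Theorem 14]{GCJB}. Closing comments are in Section~\ref{sec:concl}. None of our proofs relies on a cited result.

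\section{Hierarchical Agglomerative Clustering}\label{sec:hier}

A \textit{cluster} is a nonempty finite subset of a Euclidean space $\mathbb{R}^p$, with $p\ge 1$ fixed. A linkage $d$ assigns a number $d(U,V)=d(V,U)\ge 0$ to any two disjoint clusters. The algorithm splits a dataset into singletons and then, until one cluster remains, replaces a pair $C_u,C_v$ minimising $d(C_u,C_v)$ by its union. This minimum is the \textit{height} of the merge. An \textit{inversion} occurs when a merge is lower than the preceding one.

\section{Linkage Classes}\label{sec:classes}

\subsection{Lance--Williams Linkages}

\begin{definition}
A linkage $d$ \textit{obeys the Lance--Williams formula} if, for all pairwise disjoint clusters $C_u,C_v,C_z$:
\begin{equation}\label{eq:LW}
\begin{split}
d(C_z,C_u\cup C_v)={}&\alpha_u\,d(C_z,C_u)+\alpha_v\,d(C_z,C_v)+\beta\,d(C_u,C_v)\\
&+\gamma\,\bigl|d(C_z,C_u)-d(C_z,C_v)\bigr|,
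\end{split}
\end{equation}
where the real numbers $\alpha_u,\alpha_v,\beta,\gamma$ depend only on $|C_u|$, $|C_v|$, and $|C_z|$.
\end{definition}

In \cite{GCJB}, it is also assumed that exchanging $|C_u|$ and $|C_v|$ swaps $\alpha_u$ with $\alpha_v$ and preserves $\beta$ and $\gamma$. Our results hold with or without this assumption: the necessity proofs do not use it, and the coefficients given for sufficiency satisfy it.

\subsection{OWA-based linkages}

Write $x_{(1)}\ge\dots\ge x_{(m)}$ for the ordered entries of $\bx=(x_1,\dots,x_m)$.

\begin{definition}
A \textit{weighting triangle} $\triangle$ has, for each $m\ge 1$, a row $(c_{1,m},\dots,c_{m,m})$ of nonnegative numbers with sum $1$. It defines the \textit{extended OWA operator} $\OWA_\triangle(\bx)=\sum_{i=1}^m c_{i,m}x_{(i)}$. The linkage \textit{based on} this operator applies it to the list of all $|U||V|$ distances between a point of $U$ and a point of $V$.
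\end{definition}

A \textit{coefficient sequence} is any $\bc=(c_1,c_2,\dots)$ with $c_1=1$ and all $c_i\ge 0$. Put $s_m=c_1+\dots+c_m$ and $s_0=0$. Following \cite{GCJB}, we let $\bc$ generate two extended OWA operators, which rank their inputs from the largest and from the smallest, respectively:
\[
\OWA_{\bc}(\bx)=\frac{1}{s_m}\sum_{i=1}^m c_i\,x_{(i)},
\qquad
\OWA'_{\bc}(\bx)=\frac{1}{s_m}\sum_{i=1}^m c_i\,x_{(m-i+1)}.
\]

\section{OWA linkages and the Lance--Williams formula}\label{sec:main}

The following statement combines Theorems 4 and 5 of \cite{GCJB}.

\begin{theorem}\label{thm:main}
Let $\bc$ be a coefficient sequence and let $F$ be $\OWA_{\bc}$ or $\OWA'_{\bc}$. The linkage $d$ based on $F$ obeys the Lance--Williams formula if and only if one of the following holds:
\begin{itemize}
\item $\bc=(1,0,0,\dots)$, giving the complete linkage for $\OWA_{\bc}$ and the single linkage for $\OWA'_{\bc}$;
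\item $\bc=(1,1,1,\dots)$, giving the average linkage.
\end{itemize}
\end{theorem}

\begin{proof}
$(\Longleftarrow)$ For the complete and single linkages, take $\alpha_u=\alpha_v=\frac12$, $\beta=0$, and $\gamma=\frac12$ or $-\frac12$, respectively. For the average one, take $\alpha_u=1-\alpha_v=|C_u|/(|C_u|+|C_v|)$ and $\beta=\gamma=0$.

\medskip
$(\Longrightarrow)$ Let $v_1,\dots,v_m$ be positive numbers, strictly decreasing if $F=\OWA_{\bc}$ and strictly increasing if $F=\OWA'_{\bc}$. In either case, $a:=F(v_1,\dots,v_m)=\sum_{j=1}^m c_jv_j/s_m$. On a coordinate axis, take:
\[
C_u=\{-t\},\qquad C_z=\{0\},\qquad C_v=\{v_1,\dots,v_m\},\qquad t>0.
\]
Then $d(C_z,C_u)=t$, $d(C_z,C_v)=a$, and $d(C_u,C_v)=t+a$, so \eqref{eq:LW} reads:
\begin{equation}\label{eq:key}
F(t,v_1,\dots,v_m)=\alpha_u t+\alpha_v a+\beta(t+a)+\gamma|t-a|,
\end{equation}
with coefficients depending only on $m$.

Suppose that $\bc$ is not constant, say $c_i\neq c_{i+1}$, and let $m\ge i$. As $t$ crosses $v_i$, its rank switches between $i$ and $i+1$, so the slope of the left side switches between $c_i/s_{m+1}$ and $c_{i+1}/s_{m+1}$. The right side can change slope only at $t=a$. Hence $a=v_i$, that is:
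\[
c_1v_1+\dots+c_mv_m=s_mv_i.
\]
This holds for all $(v_1,\dots,v_m)$ in a nonempty open set, so only one of $c_1,\dots,c_m$ is nonzero. As $c_1=1$ and $m$ can be arbitrarily large, $\bc=(1,0,0,\dots)$.
\end{proof}

\begin{remark}
The proof in \cite{GCJB} first argues that $\beta=0$ and $\alpha_u+\alpha_v=1$. It then computes $\alpha_u+\gamma$ and $\alpha_v-\gamma$, derives a recurrence with solution $c_m=c_2^{m-1}$, and determines $c_2$ from a merge of two clusters of equal size. A second computation deals with $\OWA'_{\bc}$. From that proof we retain only the test case of a singleton joining a larger cluster. In particular, $\beta$ needs no attention: with $C_u$ and $C_v$ on opposite sides of $C_z$, its term is affine in $t$ and has no corner.
\end{remark}

The comparison of slopes does not depend on how the weights were generated. With a little more bookkeeping, it therefore covers the schemes left for future work in \cite{GCJB} as well.

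\begin{theorem}\label{thm:triangle}
For any weighting triangle $\triangle$, the linkage based on $\OWA_\triangle$ obeys the Lance--Williams formula if and only if it is the single, complete, or average linkage.
\end{theorem}

\begin{proof}
Sufficiency was shown above. Conversely, \eqref{eq:LW} yields \eqref{eq:key} for $F=\OWA_\triangle$, all $v_1>\dots>v_m>0$, and $a=\sum_{j=1}^m c_{j,m}v_j$. Comparing the slopes at $t=v_i$ as before, we get:
\begin{equation}\label{eq:rows}
c_{i,m+1}\neq c_{i+1,m+1}\quad\Longrightarrow\quad c_{i,m}=1\qquad(1\le i\le m).
\end{equation}

Suppose that some row does not contain a $1$. By \eqref{eq:rows} and induction, all later rows are constant. Moreover, whenever row $m+1$ is constant, so is row $m$: comparing the coefficients of $v_j$ in \eqref{eq:key} for $t>v_1$ gives $1/(m+1)=(\alpha_v+\beta-\gamma)c_{j,m}$ for every $j$. Thus, all rows are constant and we have the average linkage.

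Otherwise, each row $m$ has a $1$ at some position $k_m$ and zeros elsewhere. By \eqref{eq:rows}, $k_{m+1}>1$ forces $k_m=k_{m+1}-1$, whereas $k_{m+1}\le m$ forces $k_m=k_{m+1}$. These cannot both hold, so $(k_m,k_{m+1})$ is $(1,1)$ or $(m,m+1)$. According to the value of $k_2$, either $k_m=1$ for all $m$ (complete linkage) or $k_m=m$ for all $m$ (single linkage).
\end{proof}

\section{Inversion-free dendrograms}\label{sec:inv}

For Lance--Williams linkages, conditions that exclude inversions were given by Milligan \cite{Milligan} and Batagelj \cite{Batagelj}. For the linkage based on $\OWA_{\bc}$, Gagolewski et al.\ consider the inequality:
\begin{equation}\label{eq:red}
\OWA_{\bc}(\bu,\bv)\ge\min\{\OWA_{\bc}(\bu),\OWA_{\bc}(\bv)\}
\end{equation}
for all $n,m\ge 1$, $\bu\in[0,\infty)^n$, and $\bv\in[0,\infty)^m$, where $(\bu,\bv)$ is the concatenated vector; compare strong reducibility in \cite{Arslan}. It implies $d(C_z,C_u\cup C_v)\ge\min\{d(C_z,C_u),d(C_z,C_v)\}$. A merge then never lowers the smallest intercluster distance, so there are no inversions.

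The next result is \cite[Theorem 14]{GCJB}, where it is derived from three lemmas. We keep its authors' idea of comparing cumulative weights, but apply it to one level set at a time. The tool is the standard Choquet integral form of an OWA operator (e.g., \cite{FMR,Marichal}). For $\bx\in[0,\infty)^m$:
\begin{equation}\label{eq:layer}
s_m\OWA_{\bc}(\bx)=\int_0^\infty\sum_{i:\,x_{(i)}>t}c_i\,\mathrm{d}t=\int_0^\infty s_{|\{i:\,x_i>t\}|}\,\mathrm{d}t.
\end{equation}

\begin{theorem}\label{thm:suf}
Let $\bc$ be a coefficient sequence such that $c_2\ge c_3\ge\dots$ and:
\begin{equation}\label{eq:suf}
(s_{n+l}-s_n)\,s_m\ge(s_{n+m}-s_n)\,s_l
\end{equation}
for all $n\ge 1$ and $1\le l<m$. Then \eqref{eq:red} holds.
\end{theorem}

\begin{proof}
By symmetry, assume that $\max\bu\ge\max\bv$. For $t\ge 0$, let $k\le n$ and $l\le m$ count the entries of $\bu$ and $\bv$, respectively, that exceed $t$. Then:
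\[
s_{k+l}-s_k\;\ge\;s_{n+l}-s_n\;\ge\;(s_{n+m}-s_n)\,\frac{s_l}{s_m}.
\]
The first inequality follows from $c_2\ge c_3\ge\dots$ if $k\ge 1$, and is trivial if $k=0$, as then $l=0$. The second is \eqref{eq:suf}, which is an equality for $l=0$ and $l=m$. Integrating over $t$ and using \eqref{eq:layer} gives:
\[
s_{n+m}\OWA_{\bc}(\bu,\bv)\ge s_n\OWA_{\bc}(\bu)+(s_{n+m}-s_n)\OWA_{\bc}(\bv).
\]
Thus, $\OWA_{\bc}(\bu,\bv)$ is at least a convex combination of $\OWA_{\bc}(\bu)$ and $\OWA_{\bc}(\bv)$, and hence at least their minimum.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

The characterisation of Gagolewski, Cena, James, and Beliakov follows from locating the corners in a single identity, Eq.~\eqref{eq:key}. It is enough to test the Lance--Williams formula on collinear clusters, two of which are singletons, and the conclusion holds for every weighting triangle.

Their sufficient condition for the absence of inversions follows from integrating one inequality between partial sums. We have not addressed their question of closing the gap between the necessary and the sufficient conditions, for which the level-set form \eqref{eq:layer} may be a useful starting point.

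\end{document}
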